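# Drifting Ashore: A Stretched-Exponential Training Law for Signal Dilution

Claude

*Autonomous unpublished manuscript*

## Abstract

Pernot and Retault (2026) show that routine turns give a perfect critic a gradient signal-to-noise advantage of order $\rho^{-1/2}$ over GRPO, where $\rho$ is the decision density. We show that this advantage cannot be upgraded to a guarantee on training steps. In an instance of their own environment with a tabular softmax policy, the signal-to-noise law holds at initialization, yet the ranking of training costs is reversed by an exponential factor. The perfect critic needs $\exp(\Theta(1/\rho))$ iterations, with or without restarts. For GRPO with restarts, at every fixed step size and group size, we prove matching lower and upper bounds of $\exp(\Theta(\rho^{-1/2}))$. With min-$p$ sampling, a single GRPO run needs only $O(1/\rho)$ iterations, while the critic remains exponential. The speedup comes from the routine noise itself, and masking routine turns destroys it.

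## 1. Introduction

A trajectory-level estimator applies one advantage to every turn of an episode, including turns whose actions do not affect the return. Pernot and Retault (2026) call the resulting noise *signal dilution*. They prove that a perfect critic gains a factor $\Theta(\rho^{-1/2})$ in signal-to-noise ratio (SNR), use SNR as a proxy for training efficiency, and observe a speedup in their Diluted Doors environment. They also suggest masking routine scores as a cheaper remedy. The natural strengthening of their result would be a theorem about training steps.

Consider an agent that can word each of fifty setup commands in several equivalent ways before making one real decision. If what it learns is tied to the history it has seen, that decision exists in exponentially many copies. The agent can learn all of them, or it can settle on one wording and learn a single copy. A perfect critic correctly reports that the wordings are equivalent, so the agent stays undecided and its experience is spread thin. We call this *experience dilution*. Under GRPO, zero-mean noise moves the routine logits until one wording dominates.

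The time this takes is not obvious. The logits keep changing sign, and each change sends the agent into a subtree where it must settle again. We show that a state visited $N$ times splits its visits substantially with probability of order $1/\log N$. As a result, $N$ rollouts settle about $\log^2N$ routine turns, and $\rho^{-1/2}$ reappears as the logarithm of the training cost.

| Estimator | Softmax sampling, with restarts | Min-$p$ sampling, one run |
|---|---|---|
| Perfect critic | $\exp(\Theta(1/\rho))$ | $\exp(\Theta(1/\rho))$ |
| GRPO, routine turns masked | $\exp(\Omega(1/\rho))$ | $\exp(\Omega(1/\rho))$ |
| GRPO | $\exp(\Theta(\rho^{-1/2}))$ | $O(1/\rho)$ |

**Contributions.** We (i) prove an exponential lower bound for perfect critics and for masking, covering SGD and AdamW; (ii) determine how neutral drift splits rollouts at a routine state; (iii) derive the two-sided law $\exp(\Theta(\rho^{-1/2}))$ for GRPO; (iv) show that truncated sampling makes the separation linear against exponential.

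## 2. Preliminaries

### 2.1 Environment model

Diluted Doors is a deterministic tree with $C\ge2$ critical turns. Each offers $K_C\ge2$ doors, one of them correct, and is followed by $L$ routine turns. Each routine turn offers $K_R\ge2$ paths to isomorphic subtrees. The terminal reward is the fraction of correct doors.

We use a tabular softmax policy on this tree, initialized at zero, and write $J$ for its expected reward. At initialization the decision density is exactly $\rho=1/(1+L)$, and $\rho$ always denotes this value.

The first door is the *root*. The routine states between the first two doors form the *corridor*, which ends in the *copies* of the second door. The *height* of a corridor state is its distance to the copies.

The *binary instance* has $C=K_C=K_R=2$. There, each state has one logit $z_s$ and takes action $1$ with probability $p_s=1/(1+e^{-z_s})$. Action $1$ is correct at doors.

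### 2.2 Trajectory-level and turn-level estimators

Each iteration draws $G\ge2$ independent rollouts. In the binary instance, GRPO (Shao et al., 2024) with step size $\eta>0$ performs

$$
z_s\leftarrow z_s+\sum_{i\text{ visiting }s}w_i\,(a_{i,s}-p_s),\qquad w_i=\frac{\eta}{G}\,\frac{R_i-\bar R}{\sigma_R+\epsilon_0},\tag{1}
$$

where $\epsilon_0\ge0$ and $0/0=0$. The perfect critic replaces $w_i$ by $(\eta/G)A^\pi(s,a_{i,s})$. As in Pernot and Retault's analysis, there is no ratio clipping or KL penalty.

We use three properties of (1).

1. The weights sum to zero and satisfy $\sum_i|w_i|\le\eta$. They take finitely many values, so nonzero weights have $|w_i|\ge d$ for some $d>0$ independent of $L$. A rollout is *active* if $w_i\ne0$.
2. The root logit never decreases. Its increment is a positive multiple of the empirical covariance $\mathrm{Cov}(a,a+a')$, where $a,a'\in\{0,1\}$ are the two door actions, and $|\mathrm{Cov}(a,a')|\le\mathrm{Var}(a)$.
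3. Call an iteration a *push* at $s$ if all rollouts visit $s$, rollouts $2,\dots,G$ take one action there and earn reward $1$, and rollout $1$ takes the other and earns less. A push leaves the ancestors of $s$ unchanged and moves $z_s$ by at least $d$ toward the winning action.

Throughout, $L\to\infty$ with the hyperparameters fixed. The letters $c$ and $B$ denote positive constants that are independent of $L$ and may change between occurrences.

### 2.3 Training cost

**Definition 2.1 (Iterations to threshold and restart cost).** Let $\tau$ be the first iteration after which $J\ge0.9$. The *restart cost* is

$$\mathcal T=\inf_{n\ge1}\frac{n}{\Pr(\tau\le n)}.$$

This is the expected number of iterations spent on independent runs of the best fixed length until one succeeds (Luby et al., 1993). Markov's inequality gives $\mathcal T=O(\mathbb E\tau)$.

## 3. The Experience Dilution Problem

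### 3.1 Initial SNR Gap

The pooled SNR of a gradient estimator $\hat g$ is $\|\mathbb E\hat g\|/(\sum_k\mathrm{Var}\,\hat g_k)^{1/2}$.

**Proposition 3.1 (The SNR law holds).** *At initialization in the binary instance, the pooled SNR of the perfect critic is $\Theta(\rho^{-1/2})$ times that of GRPO.*

*Proof.* Under the critic, each rollout contributes $1/8$ to the root coordinate and $1/8$ to a uniformly random copy. The mean norm and total variance are therefore $\Theta(1)$.

Under GRPO, routine actions are independent of the weights. Each of the $2L$ routine levels has mean zero and total variance $\mathbb E\sum_iw_i^2/(4\eta^2)=\Theta(1)$. The two door levels contribute $O(1)$ to both the mean norm and the variance. The root coordinate has a positive mean independent of $L$, by properties 2 and 3. ∎

### 3.2 Perfect Critic Lower Bound

The lower bound holds for all $C,K_C,K_R\ge2$ and for a class of optimizers.

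**Assumption 3.1 (Advantage-bounded updates).** During the first $n$ iterations, unvisited states keep zero logits. At each corridor state $s$, the logits are bounded in absolute value by $S$ times the largest $|A^\pi(s,a)|$ encountered on visits to $s$ so far.

With a perfect critic and any step sizes $\eta_k$, SGD satisfies this with $S=\sum_{k\le n}\eta_k$. AdamW satisfies it with $S=\sum_{k\le n}\eta_k/\epsilon_{\rm Adam}$, with or without gradient clipping. GRPO with routine scores masked has $S=0$.

**Proposition 3.2 (Exponential lower bound).** *Under Assumption 3.1,*

$$\Pr(\tau\le n)\le 20\,G^3n^2L\,(S+1)\,K_R^{\,1-L}.$$

*Proof.* Write $K=K_R$, and let $r$ be the least integer with $K^r\ge20GL(S+1)$. If $r>L$, the bound exceeds one. Otherwise, let $\sigma$ be the first iteration in which a rollout reaches a height-$r$ state visited in an earlier iteration. Consider the policy after $k<\sigma$ iterations, with $k\le n$.

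Each corridor state of height at most $r$ has been visited in at most one iteration. Its subtree was then untouched, so its advantages were zero and its logits still are. A height-$r$ state therefore reaches its $K^r$ copies uniformly, and at most $G$ of them have been visited. Its value is within $GK^{-r}$ of its initial value.

Initial values are constant over the corridor below each root action, and higher values are averages of lower ones. All advantages above height $r$ are thus at most $2GK^{-r}$ in absolute value. The corresponding logits are at most $2SGK^{-r}\le1/(10L)$ in absolute value. Hence each height-$r$ state is reached with probability at most $e^{1/5}K^{r-L}\le 2K^{r-L}$, and

$$J\le\frac1C+\frac{C-1}{CK_C}+GK^{-r}\le0.8.$$

It follows that

$$\Pr(\tau\le n)\le\Pr(\sigma\le n)\le\sum_{k=1}^n2G^2(k-1)K^{r-L}\le G^2n^2K^{r-L}.$$

Minimality of $r$ completes the proof. ∎

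**Corollary 3.1 (Cost of a perfect critic).** *In the binary instance with fixed $\eta$, both $\mathcal T$ and $\mathbb E\tau$ are $\exp(\Theta(1/\rho))$.*

*Proof.* With $S=\eta n$, we have $\Pr(\tau\le n)\le Bn^3L2^{-L}$. A probability is at most its cube root, so $\mathcal T\ge(2^L/(BL))^{1/3}$.

Conversely, a visit to a door adds $(\eta/G)\Delta(a-p)^2$ to its logit, where $\Delta=Q(s,1)-Q(s,0)$. At copies, $\Delta=1/2$, so their accuracy stays at least $1/2$. This gives $\Delta\ge1/4$ at the root. Each door is therefore visited in only $O(1)$ iterations while its error probability exceeds $0.05$. Before $\tau$, every iteration visits such a door with probability at least $0.1$. There are $2^{L+1}+1$ doors, so $\mathbb E\tau=O(2^L)$. ∎

**Interpretation.** The bound applies at realistic sizes. Take $K_R=4$, $L=50$, $G=16$ and 500 AdamW steps of size $10^{-3}$, as in Pernot and Retault's sweep, with $\epsilon_{\rm Adam}=10^{-8}$. A tabular policy with a perfect critic then succeeds with probability below $10^{-9}$.

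### 3.3 Neutral Drift at Routine States

From now on we study GRPO in the binary instance.

**Definition 3.1 (Neutral process).** The *neutral process* follows update (1), except that every rollout answers the second door with a fair coin, whatever the logit of its copy.

In this process, the root actions and coins evolve independently of the corridor and determine all weights. Condition on them and fix a number of iterations. Generate corridor actions using an independent uniform variable for each state and rollout.

The *schedule* of a state lists the active rollouts that reach it, with their weights, in batches by iteration. It is determined by the variables at strict ancestors. We may therefore reveal the corridor from the top down, treating each schedule as deterministic.

Fix a schedule of $N$ rollouts in $m$ nonempty batches, so $N/G\le m\le N$. Let $Z_k$ be the logit after $k$ batches. Then $Z$ is a martingale started at zero, with steps bounded by $\eta$ and

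$$\tfrac14d^2e^{-|Z_k|}\le\mathbb E\big[(Z_{k+1}-Z_k)^2\mid\mathcal F_k\big]\le\eta^2e^{-|Z_k|}.\tag{2}$$

All constants below are uniform over schedules.

**Lemma 3.1 (Logarithmic commitment).** *For $1\le k\le m$, $\ \mathbb E\big|\,|Z_k|-\log k\,\big|\le B$.*

*Proof.* By Taylor's theorem and (2), $\mathbb E\cosh Z_l$ grows by at most $B$ per batch. Thus

$$\mathbb E(|Z_k|-\log k)^+\le\mathbb Ee^{|Z_k|}/k\le B.$$

For the other direction, put $b=\log k+\eta$. Define $f$ by $f(0)=f'(0)=0$ and $f''(z)=e^{|z|}(b-|z|)^+$. Within distance $\eta$ of $z$, we have $f''\ge e^{|z|-\eta}(\log k-|z|)^+$. Taylor's theorem, (2) and monotonicity of $\mathbb E|Z_l|$ give

$$\mathbb Ef(Z_k)\ge c\sum_{l=0}^{k-1}\mathbb E(\log k-|Z_l|)^+\ge ck\,(\log k-\mathbb E|Z_k|).$$

On the other hand,

$$f(z)=\int_0^{\min(|z|,b)}(|z|-y)(b-y)e^y\,dy\le e^b\big((|z|-b)^++2\big),$$

so $\mathbb Ef(Z_k)\le Bk$. Hence $\mathbb E|Z_k|\ge\log k-B$. Together with the first bound, this proves the claim. ∎

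Put $x=\log N$. The *main child* is the child favored by $Z_m$, with ties broken arbitrarily. Let $U$ be the fraction of the $N$ rollouts sent to the other child. The state is *settled* if $|Z_m|>x/4$.

**Lemma 3.2 (Splitting law).** *There are constants $B$ and $c_0\in(0,1/2)$ such that, for every $\gamma\in(0,1/4]$ and all $N\ge N_0(\gamma)$:*

*(a) $\Pr(\text{not settled})\le B/x$ and $\mathbb E\min(U,\gamma)\le B\gamma\log(1/\gamma)/x$;*

*(b) $\Pr(\text{settled and }c_0\le U\le1-c_0)\ge1/x$.*

Proof in Appendix A.

A *collision* is a pair of active rollouts that reach the same copy.

**Lemma 3.3 (Collisions).** *There is $c_1>0$ with the following property. If a state of height $j$ receives at most $N$ active rollouts, where $N\ge2$, then a collision occurs below it with probability at most $N^2\exp(-c_1j/\log N)$.*

*Proof.* A state with $N'\ge2$ rollouts separates an expected fraction at least $c_1/\log N'$ of their pairs. For large $N'$, this follows from Lemma 3.2(b). For bounded $N'$, the logit is bounded, so the first two rollouts separate with probability bounded below. The expected number of pairs still together thus shrinks by a factor of at most $1-c_1/\log N$ at each level. ∎

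### 3.4 Structural Training-Cost Scaling

An iteration is a *reuse* if some rollout reaches a copy that an active rollout reached in an earlier iteration. Let $\tau_0$ be the first reuse. Before $\tau_0$, every sampled answer at the second door is a fair guess.

**Proposition 3.3 (Stretched-exponential law).** *Fix any $\eta>0$ and $G\ge2$. For large $L$, GRPO satisfies:*

*(i) $\Pr(\tau\le e^{c\sqrt L})\le e^{-c\sqrt L}$;*

*(ii) $\Pr(\tau\le e^{B\sqrt L})\ge e^{-B\sqrt L}$.*

*Consequently,*

$$\mathcal T=\exp\!\big(\Theta(\rho^{-1/2})\big).$$

*(iii) For each fixed $q\in(0,1)$, a single run satisfies $e^{c\sqrt L}\le\tau_0\le e^{B\sqrt{L/q}}$ with probability at least $1-q$, once $L$ is large enough.*

Proof in Appendix B.

**Sketch.** Training agrees with the neutral process until the first reuse, so Lemma 3.3 gives the lower bound. For the upper bound, we steer a path whose state at height $j$ receives about $e^{\varepsilon\sqrt j}$ rollouts. This is enough to settle the path and too few to cause collisions beside it. Steering costs a constant factor in probability for every $\sqrt j$ levels. The probabilities of leaving the resulting path are summable, so boundedly many pushes finish training.

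**Interpretation.** The critic has the better SNR by a factor $\Theta(\rho^{-1/2})$ and the worse restart cost by a factor $\exp(\Theta(1/\rho))$. Proposition 3.2 also covers masked GRPO, so **the speedup is due to the routine terms of the gradient**.

### 3.5 Truncated Sampling Regime

Softmax sampling allows a committed state to change its mind. Min-$p$ sampling (Nguyen et al., 2025) prevents this by discarding actions that are much less likely than the leading one. We model it by a fixed cutoff $h$. Once $|z_s|\ge h$, the policy at $s$ is deterministic and its score is zero. Such a state is *frozen*.

**Proposition 3.4 (Linear against exponential).** *Fix $G\ge2$ and $0<\eta<h$. With cutoff $h$ and no restarts, GRPO has $\mathbb E\tau=O(1/\rho)$. The perfect critic has $\mathbb E\tau=\exp(\Theta(1/\rho))$, and masked GRPO has $\mathbb E\tau\ge\exp(\Omega(1/\rho))$.*

Proof in Appendix C.

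## 4. Related Work

**Gradient noise and training speed.** Pernot and Retault (2026) take the link between SNR and learning speed from Roberts and Tedrake (2008). The closest precedent for our reversal is Chung et al. (2021). They give a three-armed bandit where natural policy gradient can fail with the minimum-variance baseline and succeeds with a noisier one. They and Mei et al. (2021) study commitment as a cause of convergence to suboptimal policies. We obtain a separation exponential in the horizon for ordinary policy gradient, with matching bounds. Wei et al. (2026) find that GRPO can overtake PPO and attribute this to critic bias, which is absent here.

**Lower bounds for softmax policy gradient.** Li et al. (2021) prove exponential convergence times with exact gradients in a specially constructed MDP. Our bounds compare two sampled estimators on a task where a random rollout is optimal with probability $1/4$.

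**Drift and random splitting.** Random fixation of neutral variables is known as genetic drift. Doerr and Zheng (2020) analyze it for estimation-of-distribution algorithms with one parameter per position. In our setting, a change of sign replaces the entire downstream policy. Balanced splits with probability of order $1/\log N$ also occur in Aldous's critical beta-splitting tree, whose heights have order $\log^2N$ (Aldous and Pittel, 2023). That phenomenon explains our exponent. Their splitting distribution is prescribed, whereas Lemma 3.2 derives ours from the update, and our proofs do not use their results.

## 5. Discussion

Routine turns add noise to the gradient, and they also multiply the histories in which a decision must be learned. Pooled SNR at initialization measures the first effect and misses the second. A theorem converting the $\rho^{-1/2}$ law into a training speedup therefore needs a further hypothesis, such as generalization across routine histories.

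The results have three limitations. First, the policy is tabular. They do not contradict the speedup that Pernot and Retault measure with a transformer, which shares parameters across copies. Second, the upper bounds concern the binary instance. Third, under untruncated sampling, the upper bound for reaching the threshold uses restarts. For a single run we prove the lower bound and locate the first reuse, but we have not shown that the threshold is reached within $\exp(O(\rho^{-1/2}))$ iterations with high probability. That would require controlling competition between partly trained subtrees.

## 6. Conclusion

The SNR advantage of turn-level credit assignment does not imply a training advantage, even in Diluted Doors. With a tabular policy, a perfect critic has restart cost $\exp(\Theta(1/\rho))$ and GRPO has restart cost $\exp(\Theta(\rho^{-1/2}))$. Truncated sampling lowers GRPO's cost to $O(1/\rho)$ in a single run. Methods that suppress routine noise may need another way to choose among equivalent routines.

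## A. Splitting law

*Proof of Lemma 3.2.* Lemma 3.1 gives, for every $l\le m$ and every event $A$,

$$\mathbb E[|Z_l|;A]\le x\Pr(A)+B.\tag{3}$$

Let $E_k$ be the event that $|Z_l|\le x/4$ for some $l\in[k,m]$. Stop the submartingale $|Z|$ at the first such $l$, or at $m$ if there is none. For $A\in\mathcal F_k$, optional stopping and (3) give

$$\mathbb E[|Z_k|;A]\le\tfrac x4\Pr(A\cap E_k)+x\Pr(A\setminus E_k)+B.\tag{4}$$

Taking $A$ to be the whole space and using $\mathbb E|Z_k|\ge\log k-B$ yields

$$\Pr(E_k)\le B\log(eN/k)/x\qquad(1\le k\le m).\tag{5}$$

Let $W$ count the rollouts that take the disfavored action while the logit exceeds $x/4$ in absolute value. Then $\mathbb EW\le Ne^{-x/4}=N^{3/4}$. We take $x>2\eta$, so outside $E_k$ the sign of $Z$ is constant on $[k,m]$.

*Part (a).* The first claim is (5) with $k=m$. For the second, let $\kappa$ be one plus the last $l\in[0,m]$ with $|Z_l|\le x/4$. Then $\{\kappa>k\}=E_k$, where $E_k$ is empty for $k>m$. Also $UN\le G\kappa+W$. Hence

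$$\mathbb E\min(U,\gamma)\le\frac GN\Big(1+\sum_{1\le k\le\gamma N}\Pr(E_k)\Big)+N^{-1/4}\le\frac{B\gamma\log(1/\gamma)}x$$

for $N\ge N_0(\gamma)$.

*Part (b).* Let $l=\lceil m/2\rceil$ and $k=\lfloor l/\Lambda\rfloor$, where $\Lambda$ is a large constant. The constants $B$ in this part do not depend on $\Lambda$. Set $\xi=1$ if at least half the rollouts in the first $k$ batches take action $1$, and $\xi=-1$ otherwise. Since $\xi$ is $\mathcal F_k$-measurable,

$$2\,\mathbb E[|Z_l|;\xi Z_l<0]=\mathbb E|Z_l|-\mathbb E[\xi Z_k]\ge\mathbb E|Z_l|-\mathbb E|Z_k|\ge\log\Lambda-B.$$

Lemma 3.1 and Markov's inequality give $\Pr(|Z_l|<x/2)\le B/x$. With (3), the event $A=\{\xi Z_l\le-x/2\}$ therefore satisfies

$$\Pr(A)\ge\big(\tfrac12\log\Lambda-B\big)/x.$$

Applying (4) at time $l$ gives $\Pr(A\setminus E_l)\ge\Pr(A)/4-B/x$. Fix $\Lambda$ so that this is at least $2/x$. Now discard the event $W>N/(4G)$, whose probability is at most $4GN^{-1/4}\le1/x$.

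On what remains, the state is settled and its main child is opposite to $\xi$. The other child received at least $k/2$ rollouts. The main child received at least $m-l-W\ge N/(4G)-1$. Both counts are at least $c_0N$ for a suitable constant $c_0$. ∎

## B. Stretched-exponential law

*Proof of Proposition 3.3.* Copies that no active rollout has visited have logit zero. The real and neutral processes therefore agree in law through the corridor actions of iteration $\tau_0$.

In the neutral process, condition on the past and on all root and corridor actions of an iteration. A given rollout is then active with probability at least $1/2$, because flipping its coin changes $R_i-\bar R$. This has two consequences.

- Each reuse creates a collision with conditional probability at least $1/2$.
- Let $N_L$ count the active rollouts that take the correct root action in $n$ iterations. By property 2, it stochastically dominates $\mathrm{Bin}(n,1/4)$. Thus $n/8\le N_L\le Gn$ with probability at least $1-e^{-n/32}$.

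### B.1 Lower bound and first reuse

Lemma 3.3, applied to both children of the root, gives

$$\Pr(\tau_0\le n)\le4(Gn)^2\exp\!\big(-c_1L/\log(Gn)\big).$$

If $J\ge0.9$, the second door is answered correctly with probability at least $0.8$. The next rollout then reaches a copy with nonzero logit with probability at least $0.6$. Hence $0.6\Pr(\tau\le n)\le\Pr(\tau_0\le n+1)$. Taking $n=\lfloor e^{c\sqrt L}\rfloor$ with $c$ small proves (i) and the lower bound in (iii).

For the upper bound in (iii), work in the neutral process and put $x=\log N_L$. Start at the correct child of the root, and always move to the child with more active rollouts. Each level lowers the logarithm of the count by at most $3\min(U,1/4)$. Until this logarithm falls below $x/2$, the expected loss per level is at most $B/x$, by Lemma 3.2(a). It therefore falls below $x/2$ with probability at most $BL/x^2$.

Otherwise some copy receives at least $\sqrt{N_L}>G$ active rollouts, which forces a reuse. Thus, for large $n$,

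$$\Pr(\tau_0>n)\le BL/\log^2n+e^{-n/32}.$$

This proves (iii). The remaining subsections prove (ii).

### B.2 Steering a settled path

Work in the neutral process. Choose $\varepsilon\in(0,1]$ with $4\varepsilon-c_1/(2\varepsilon)\le-1$. By Lemma 3.3, a state of large height $j$ with at most $e^{2\varepsilon\sqrt j}$ active rollouts has a collision below it with probability at most $e^{-\sqrt j}$.

Run $n=\lceil e^{\varepsilon\sqrt L}\rceil$ iterations, and restrict to the event $n/8\le N_L\le Gn$. The *spine* starts at the correct child of the root and follows main children. Let $N_j$ be its count at height $j$, and set

$$y_j=\log N_j-\varepsilon\sqrt j,\qquad\lambda=\log(1/c_0),\qquad Y=\max\{\log(8G),\lambda+1\}.$$

Then $|y_L|\le Y$. We will choose a small constant $\delta\le1/4$, put $\gamma=\varepsilon\delta/4$, and then choose a sufficiently large constant $j_0$.

Suppose we have reached height $j\ge j_0$ with $|y_j|\le Y$. Let $\ell=\lceil\delta\sqrt j\rceil\le2\delta\sqrt j$. Call the next $t$ spine states *quiet* if all are settled and their values of $U$ sum to less than $\gamma$. Along a quiet stretch the log-count falls by at most $2\gamma$, so it stays in $[\varepsilon\sqrt j/2,\,2\varepsilon\sqrt j]$.

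If quietness fails within $\ell$ states, then the sum of $\mathbf 1\{\text{not settled}\}+\min(U,\gamma)/\gamma$, through the first failure, is at least one. By Lemma 3.2(a), this has probability at most $B\delta\log(1/\gamma)/\varepsilon$, with $B$ independent of $\delta$. Fix $\delta$ so that this is at most $1/2$ and $2\varepsilon\delta\le c_0$. Two kinds of block are now available.

- A *quiet block* consists of $\ell$ quiet states and has conditional probability at least $1/2$. It lowers $\sqrt j$ by an amount in $[\delta/2,2\delta]$, and the log-count by at most $\varepsilon\delta/2$. It therefore changes $y$ by an amount in $[0,c_0]$.
- A *splitting block* consists of $t<\ell$ quiet states followed by a state satisfying the event in Lemma 3.2(b). Different values of $t$ give disjoint events, because $\gamma<c_0$. Its conditional probability is thus at least $\ell/(4\varepsilon\sqrt j)\ge\delta/4$. It lowers the log-count by an amount in $[c_0,\lambda+1]$, so it changes $y$ by an amount in $[-\lambda-1,0]$.

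Require a quiet block when $y\le0$ and a splitting block when $y>0$. This preserves $|y|\le Y$ at block boundaries. Stop at the first boundary $j_1<j_0$, which satisfies $j_1\ge j_0/2$.

There are at most $2\sqrt L/\delta$ quiet blocks and $(\log N_L)/c_0$ splitting blocks. Hence, with probability at least $e^{-B\sqrt L}$, every spine state above height $j_1$ is settled and $|y_j|\le Y+1$ for all $j\ge j_1$.

Every copy lies below an off-spine child, the spine state at height $j_1$, or the incorrect child of the root. At most two of these states have any given height $j$, and each has at most $e^{2\varepsilon\sqrt j}$ active rollouts. Their subtrees have not been revealed. The conditional probability of any collision is therefore at most $2\sum_{j\ge j_0/2}e^{-\sqrt j}\le1/2$.

Let $E$ be the event that all required blocks occur and there is no collision. We have shown that $\Pr_{\rm neutral}(E)\ge e^{-B\sqrt L}$.

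### B.3 Returning to the real process

In the neutral process, the probability of at least $M$ reuses and no collision is at most $2^{-M}$. For a suitable $M=O(\sqrt L)$, histories with at most $M$ reuses therefore carry at least half the probability of $E$.

On such a history, each copy receives at most one active rollout, so its logit stays in $[-\eta,\eta]$. The real and neutral probabilities of the history differ only through second-door actions during reuses. There are at most $GM$ of these, each with likelihood ratio at least $e^{-\eta}$. Thus

$$\Pr\nolimits_{\rm real}(E)\ge\tfrac12e^{-\eta GM}\Pr\nolimits_{\rm neutral}(E)\ge e^{-B\sqrt L}.$$

### B.4 Reaching the threshold

On $E$, let $v$ be the path that takes the correct root action, follows the spine to height $j_1$, continues arbitrarily, and takes the correct second door.

At height $j>j_1$, the policy leaves $v$ with probability at most $e^{-\varepsilon\sqrt j/8}$. The root logit is nonnegative. The remaining $j_1+1$ states of $v$ have received $O(1)$ active rollouts, so their logits are bounded. Hence $\pi(v)\ge c$.

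Choose a constant $j_2\ge j_0$ with $\sum_{j>j_2}e^{-\varepsilon\sqrt j/8}\le0.05$. Consider the root, the copy and the lowest $j_2$ corridor states of $v$. While one of them leaves $v$ with probability above $0.05/(j_2+2)$, require a push there in which rollouts $2,\dots,G$ follow $v$.

Such a push moves no logit on $v$ away from $v$, and moves the chosen logit by at least $d$. So $O(1)$ pushes suffice. Each has probability at least $c$, because $\pi(v)$ and the probability of the required deviation are bounded below, and all copies keep bounded logits, so rollout $1$ fails with probability bounded below.

Afterwards $J\ge\pi(v)\ge0.9$. Thus $\Pr(\tau\le n+O(1))\ge e^{-B\sqrt L}$, which proves (ii). The formula for $\mathcal T$ follows from (i) and (ii). ∎

## C. Truncated sampling proof

*Proof of Proposition 3.4.* In the proof of Proposition 3.2, corridor logit gaps stay at most $1/(5L)$, which is less than $h$ for large $L$. That proof and the proof of Corollary 3.1 therefore apply unchanged. It remains to treat GRPO.

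*No copy below the correct root action freezes incorrectly.* A rollout through such a copy lowers its logit only if it has reward $1/2$ and positive weight. This requires $\bar R<1/2$. In that case the root is unfrozen, and all rollouts with the correct root action have positive weight. Their total weight $g\le\eta/2$ equals the root's increment, and the copy loses at most $p_sg$.

The root's increments sum to at most $h+\eta/2$ over the whole run. Starting from the last time the copy's logit was nonnegative, its first loss is at most $g/2+\eta/4$, and each later loss is at most $g/2$. Its logit therefore stays at least $-(h+\eta)/2>-h$.

Every supported action has probability at least $\beta=1/(1+e^h)$. From any state below the correct root action, reward $1$ thus has probability at least $\beta$. A push at the root has probability at least $\beta^{2G}$, so the root freezes correctly in $O(1)$ expected iterations. From then on, no copy's logit decreases.

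*Each further level takes constant time.* Let $s$ be the first unfrozen state on the path shared by all rollouts. For any state $u$, let $f(u)$ be the current probability of a wrong second door starting from $u$. Before $\tau$, we have $f(s)>0.2$.

Put $M=\lceil2h/d\rceil$, so that $M$ consecutive pushes in one direction freeze $s$. We claim that, with conditional probability at least $c$, either $s$ freezes or $\tau$ occurs within $2M$ iterations. If $s$ is a copy, this holds because each push has probability at least $\beta^G$.

Otherwise, let $s_0,s_1$ be its children, and put $\alpha=0.2(\beta/4)^M$. While $f(s_0)\ge\alpha$, require a push toward $s_1$, which has probability at least $\alpha\beta^{2G}$. Within $M$ pushes, either $s$ freezes or $f(s_0)<\alpha$.

In the latter case, switch to pushes toward $s_0$. Require in addition that, from $s_0$ down to their copies, rollouts $2,\dots,G$ visit only states with $f\le4f(s_0)$. Along a rollout, $f$ is a nonnegative martingale. By Doob's maximal inequality, a rollout from $s_0$ meets this requirement and succeeds with probability at least $3/4-f(s_0)$.

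After such a push, a new rollout from $s_0$ does one of two things. It may end at a copy visited in the push, where $f$ has not increased. Or it may leave the pushed paths for an unchanged subtree. That branch previously had probability at least $\beta$ at its parent, so its failure probability is at most $4/\beta$ times the old $f(s_0)$.

Each push therefore multiplies $f(s_0)$ by at most $4/\beta$, and $f(s_0)\le0.2$ throughout $M$ pushes. Until $\tau$, this forces $f(s_1)>0.2$. Each required push thus has probability at least $0.2\,\beta\,(\beta/2)^{G-1}$, which proves the claim.

Frozen states never change, so the first unfrozen state only moves downward. It occupies each of at most $L+1$ levels for $O(1)$ expected iterations before $\tau$. Once the whole path is frozen, $J=1$. Hence $\mathbb E\tau=O(L)$. ∎
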